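# Decentralized Periodic Event-Triggered Control of Linear Systems with Near-Nominal $\mathcal L_2$-Gain and an Order-Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous decentralized periodic event-triggered control (ADPETC) of Fu and Mazo stabilizes a neighbourhood of the origin when a matrix inequality is feasible, and bounds the $\mathcal L_2$-gain of an output that is set to zero on that neighbourhood. We replace its central threshold by local thresholds computed from the transmitted integers. For linear loops whose links have no delays or losses, we assume only that the time-triggered loop is exponentially stable. We obtain global exponential stability of the origin and, for the unmodified output, any $\mathcal L_2$-gain bound above the time-triggered gain. Words have variable length, but the long-run event and bit rates have bounds independent of the initial state and of the size of a bounded disturbance. For a gain strictly between the time-triggered and open-loop gains, $N$ samples cost $O(N\log(2+L/N))$ bits, where $2^L$ is the ratio of the disturbance norm to the bias in the gain inequality. For large $N$ and $L$, every deterministic digital implementation needs this order of bits in the worst case.

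## 1. Introduction

A control loop closed over a wireless network pays for every message and for every bit in it. Event-triggering limits the number of messages, and dynamic quantization limits their length. This paper asks how much disturbance attenuation must be given up when both are used, and how much communication is needed to keep it.

In [1], Fu and Mazo introduce ADPETC, which joins the periodic event-triggering of Heemels, Donkers and Teel [2], the asynchronous updates of Mazo and Cao [3], and the zooming of Liberzon and Nešić [4]. Their main theorem requires a linear matrix inequality (LMI) and a positive floor on the threshold. It gives stability of a set around the origin, and an $\mathcal L_2$-gain for an output redefined to vanish on that set. In [5], Abdelrahim, Dolk and Heemels treat distributed sensors with dynamic quantizers and prove input-to-state stability (ISS), again of a set. In [6], Kameneva and Nešić obtain nonlinear $\ell_2$-gains with a finite alphabet, and in [7], Zamani and Yang obtain ISS under an explicit data-rate condition.

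There is an obstruction to going further. Martins [8] shows that finite-set feedback cannot give an unstable plant a finite gain. Logarithmic quantizers do give finite gains [9], but have infinitely many levels near zero. Recently, Malik, Kostina and Hassibi [10] bounded the rate needed for a prescribed $H_\infty$ cost. Their plant has no disturbance, its initial state lies in a known annulus, and their converse is scalar.

We keep the architecture of [1], change the threshold mechanism, and round the transmitted integers to a fixed number of significant digits. Compared with the main theorem of [1]:

- The LMI is replaced by the weaker assumption that the time-triggered loop is exponentially stable.
- The origin is exponentially stable, the ISS gain is linear, and the $\mathcal L_2$-gain refers to the true output. It can be brought arbitrarily close to the time-triggered gain.
- No threshold is broadcast, and the long-run frequency of events has an explicit bound.
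- For $N$ samples and a dynamic range $2^L$, the word-length bound of [1] gives $O(NL)$ bits. We need $O(N\log(2+L/N))$.

We also prove a matching lower bound, for large $N$ and $L$ and any gain below the open-loop gain. It turns the obstruction of [8] into a sharp order of growth. Compared with [10], we allow disturbances of unknown size and plants of any order, although our bounds generally match only up to constant factors.

Several ingredients are classical. Multiplying a step size by a factor that depends on the last symbol is due to Jayant [11], and the resulting balance of logarithms appears in Goodman and Gersho [12]. Adaptive delta modulation is used for stabilization in [13]. We use the integer code of Elias [14] and volume counting as in [15]. A doubly logarithmic dependence on the dynamic range appears for a single transmission in [10]. What we add is a multiplier for which the link error has a linear, arbitrarily small $\ell_2$-gain, the closed-loop guarantees that follow, and their converse.

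## 2. Preliminaries and problem definition

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|$ for the $\mathcal L_2$ or $\ell_2$ norm, and $\|\cdot\|_I$ for the $\mathcal L_2$ norm on an interval $I$. Logarithms are in base 2. The letters $c,C$ denote positive constants that may change from line to line.

The plant is
$$\dot\xi_p=A_p\xi_p+B_p\hat v+Ew,\qquad y=C_p\xi_p,\tag{1}$$
with $y\in\mathbb R^{n_y}$, $\hat v\in\mathbb R^{n_v}$, and $w$ locally square integrable. Sampling takes place at $t_k=kh$, $k\ge0$. States are left-continuous. As in the impulsive model of [1], the controller is
$$v(t_k)=C_c\xi_c(t_k)+D_c\hat y(t_k),\qquad \xi_c(t_k^+)=A_c\xi_c(t_k)+B_c\hat y(t_k^+),\tag{2}$$
and $\xi_c,\hat y,\hat v$ are held between samples. With $\xi:=(\xi_p,\xi_c,\hat y,\hat v)$ and $\xi_0:=\xi(0)$, the performance output is
$$z=\bar C\xi+\bar Dw.\tag{3}$$

Each of the $n_u:=n_y+n_v$ entries of $u_k:=(y(t_k),v(t_k))$ has its own link, which is free of delays, errors and losses. Let $\hat u_k:=(\hat y(t_k^+),\hat v(t_k^+))$ be the values held by the receivers, with $\hat u_{-1}:=(\hat y(0),\hat v(0))$. Define
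$$d_k:=u_k-\hat u_{k-1},\qquad e_k:=\hat u_k-u_k,\qquad r_k:=u_k-u_{k-1},$$
where $u_{-1}:=\hat u_{-1}$. Then $e_{-1}=0$ and $d_k=r_k-e_{k-1}$. For any update rule, the loop satisfies
$$\dot\xi=\bar A\xi+\bar Bw,\qquad \xi(t_k^+)=J\xi(t_k)+Ge_k,\qquad u_k=U\xi(t_k),\tag{4}$$
where $\bar B=[E^{\mathrm T}\ 0\ 0\ 0]^{\mathrm T}$,
$$\bar A=\begin{bmatrix}A_p&0&0&B_p\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\quad
J=\begin{bmatrix}I&0&0&0\\B_cC_p&A_c&0&0\\C_p&0&0&0\\0&C_c&D_c&0\end{bmatrix},\quad
G=\begin{bmatrix}0&0\\B_c&0\\I&0\\0&I\end{bmatrix},$$
and $U$ consists of the last two block rows of $J$.

The *nominal loop* is (4) with $e=0$, that is, the time-triggered loop without quantization. Its signals, for the same $\xi_0$ and $w$, carry a superscript $\circ$.

**Assumption 1.** The matrix $\Phi:=e^{\bar Ah}J$ is Schur stable.

Under this assumption, the linear system (3), (4) with $\xi_0=0$ has finite induced norms
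$$\gamma_*:\ w\mapsto z,\qquad \gamma_{wr}:\ w\mapsto r,\qquad \gamma_{ez}:\ e\mapsto z,\qquad \gamma_{er}:\ e\mapsto r.$$
In particular, $\gamma_*$ is the gain of the nominal loop. Our implementation has a further state, the vector $\eta_k\in(0,\infty)^{n_u}$ of thresholds used at $t_k$.

**Definition 2.** The $\mathcal L_2$-gain of the implementation is the infimum of those $\gamma\geq0$ for which some $C$ satisfies
$$\|z\|\le\gamma\|w\|+C(|\xi_0|+|\eta_0|)$$
for all $\xi_0$, $\eta_0$ and $w\in\mathcal L_2$.

**Problem 3.** Given $\gamma>\gamma_*$, find local event conditions and quantizers that make $(\xi,\eta)=0$ globally exponentially stable for $w=0$ and give an $\mathcal L_2$-gain of at most $\gamma$. Determine the order of the number of bits that this gain requires.

## 3. Stability and $\mathcal L_2$-gain analysis

Choose $\mu\in(0,1)$ and $\kappa>0$. Let $p$ be the least positive integer with $2^{1-p}\le\kappa$, and set
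$$\sigma:=\frac{\kappa}{1-\mu},\qquad \beta:=\frac{\mu+\kappa}{1+\kappa}\in(0,1).$$
For an integer $n\ge0$, let $[n]_p$ be obtained by keeping the $p$ leading binary digits of $n$ and replacing any others by zeros. At $t_k$, link $i$ executes
$$\begin{aligned}
m_k^i&=\big[\lfloor |d_k^i|/\eta_k^i\rfloor\big]_p,\\
\hat u_k^i&=\hat u_{k-1}^i+\operatorname{sign}(d_k^i)\,m_k^i\eta_k^i,\\
\eta_{k+1}^i&=\mu\,(1+\kappa m_k^i)\,\eta_k^i .
\end{aligned}\tag{5}$$
An event occurs when $m_k^i\ge1$, or equivalently when $|d_k^i|\ge\eta_k^i$. The sender then transmits the sign and $m_k^i$. Silence means $m_k^i=0$. The two ends of the link share their initial values, so both can run the last two lines of (5).

The first result bounds the error of one link by the increments of its input. It holds for every input sequence.

**Lemma 4.** Under (5), the quantity $\zeta_k^i:=(\eta_k^i+\kappa|d_k^i|)/(1+\kappa)$ satisfies
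$$|e_k^i|\le\zeta_k^i\le\frac1{1+\kappa}\Big(\beta^k\eta_0^i+\kappa\sum_{j=0}^k\beta^{k-j}|r_j^i|\Big).\tag{6}$$

The convolution kernel in (6) sums to $\sigma$. This leads to the main result.

**Theorem 5.** Consider (1)–(3), (5) under Assumption 1. Suppose that $\sigma\gamma_{er}<1$, and set
$$\varepsilon_\sigma:=\frac{\sigma\,\gamma_{wr}\gamma_{ez}}{1-\sigma\gamma_{er}}.$$
There are $C,\rho>0$ such that the following hold for all $\xi_0$ and $\eta_0$.

(i) For every $w$, every $k$ and every $t\in[t_k,t_{k+1}]$,
$$|\xi(t)|+|\eta_k|\le Ce^{-\rho t}(|\xi_0|+|\eta_0|)+C\Big(\int_0^te^{-2\rho(t-s)}|w(s)|^2ds\Big)^{1/2}.\tag{7}$$
Thus the origin is globally exponentially stable for $w=0$, and the loop is ISS with a linear gain.

(ii) For every $w\in\mathcal L_2$,
$$\|z-z^\circ\|\le\varepsilon_\sigma\|w\|+C(|\xi_0|+|\eta_0|).\tag{8}$$
The $\mathcal L_2$-gain lies in $[\gamma_*-\varepsilon_\sigma,\ \gamma_*+\varepsilon_\sigma]$.

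For fixed $\mu$, the same $C$ and $\rho$ serve for all smaller $\kappa$.

**Corollary 6.** Under Assumption 1, let $\gamma>\gamma_*$ and
$$\sigma\big(\gamma_{wr}\gamma_{ez}+(\gamma-\gamma_*)\gamma_{er}\big)<\gamma-\gamma_*.$$
Then (7) holds and the $\mathcal L_2$-gain is less than $\gamma$. Moreover, the hypotheses of [1, Theorem 7] at level $\gamma$ imply Assumption 1 and $\gamma>\gamma_*$.

Every level that [1] certifies for its truncated output is therefore achieved by (5) for the full output, with the same controller and sampling interval.

**Remark 7.** The term $|\eta_0|$ can be removed at the cost of one additional integer per link. Let link $i$ stay silent, with $\eta^i_k=\zeta^i_k=0$, until the first $k_0$ with $d_{k_0}^i\ne0$. It then takes for $\eta_{k_0}^i$ the largest power of two not exceeding $\kappa|d_{k_0}^i|$, transmits the exponent, and follows (5). Since $d_{k_0}^i=r_{k_0}^i$, Lemma 4 applied from $k_0$ gives (6) without the initial term and with the sum doubled. The proof of Theorem 5 then applies with $\eta_0=0$ and with $2\sigma$ in place of $\sigma$. Below we use fixed positive initial thresholds.

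## 4. Practical considerations

An event with integer $m\ge1$ is encoded as follows. Let $\ell:=\lfloor\log m\rfloor$. The word consists of a sign bit, the Elias gamma code of $\ell+1$, and the $\min\{\ell,p-1\}$ digits that follow the leading digit of $m$. The gamma code is prefix-free and has length $2\lfloor\log(\ell+1)\rfloor+1$ [14]. Hence the word determines $m$ and has at most $p+1+2\log(\ell+1)$ bits.

Each event raises the threshold relative to its free decay, while (7) keeps the threshold bounded. This limits the traffic.

**Proposition 8.** Let the hypotheses of Theorem 5 hold, and let
$$R:=|\xi_0|+|\eta_0|+\min\{\|w\|,\|w\|_{\mathcal L_\infty}\}<\infty.$$
There is $C\ge1$, independent of $\xi_0,\eta_0,w,N$ and valid for all smaller $\kappa$, with the following property. Set
$$H:=N\log\frac1\mu+\log\frac{CR}{\eta_0^i},\qquad \bar N:=\min\Big\{N,\frac{H}{\log(1+\kappa)}\Big\}.$$
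During the first $N$ samples, link $i$ has at most $\bar N$ events, and the number of bits it sends is at most
$$\bar N\big(p+1+2\log(p+H/\bar N)\big).\tag{9}$$

In particular, the long-run fraction of samples with an event is at most $\log(1/\mu)/\log(1+\kappa)$, however large $R$ is. The long-run bit rate given by (9) is also independent of $R$. If $\kappa=\sigma(1-\mu)$ with $\sigma$ fixed and $\mu\to1$, the bound on the fraction tends to $1/\sigma$, while $\varepsilon_\sigma$ is unchanged.

We now compare (5) with all other ways of closing the loop. In a *digital implementation*, the plant starts from $\xi_p(0)=0$, and at each $t_k$ the sensors send $n_y$ binary words, possibly empty. These words may be any deterministic function of $k$ and of $w$ on $[0,t_k]$. On $(t_k,t_{k+1}]$, the signals $\xi_c,\hat y,\hat v$ may be any square integrable functions determined by the words sent so far. Thus the sensors may cooperate, memory is unlimited, and silence is free. Mechanism (5) with $\xi_0=0$ and fixed $\eta_0$ is an example.

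Fix a bias $\delta>0$. The *cost* of an implementation is the supremum, over $\|w\|\le2^L\delta$, of the number of sensor bits sent in the first $N$ samples. Let $B_{\rm gain}(\gamma,N,L)$ and $B_{\rm app}(\varepsilon,N,L)$ be the least costs among implementations that satisfy, respectively,
$$\|z\|\le\gamma\|w\|+\delta\qquad\text{and}\qquad\|z-z^\circ\|\le\varepsilon\|w\|+\delta$$
for all $w\in\mathcal L_2$. Here $z^\circ=\mathcal G_*w$ is the nominal response from $\xi_0=0$.

Let $\mathcal G_{\rm ol}$ be the map $w\mapsto z$ with $\xi_p(0)=0$ and $\xi_c,\hat y,\hat v$ identically zero, and let $\gamma_{\rm ol}\in[0,\infty]$ be its $\mathcal L_2$-gain. For a causal operator $\mathcal K$, write $\mathcal K_n$ for its restriction to $[0,nh]$. The notation $f\asymp g$ means $cg\le f\le Cg$ with constants independent of $N,L,\varepsilon,\delta$.

**Theorem 9.** Let Assumption 1 hold.

(a) Fix $\gamma$ with $\gamma_*<\gamma<\gamma_{\rm ol}$. There are $N_0,L_0$ such that, for $N\ge N_0$ and $L\ge L_0$,
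$$B_{\rm gain}(\gamma,N,L)\asymp N\log(2+L/N).$$

(b) Suppose that $\mathcal G_*\ne\mathcal G_{\rm ol}$. There are $N_0$ and $\varepsilon_0>0$ such that, for $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$ and $L\ge\log(1/\varepsilon)$,
$$B_{\rm app}(\varepsilon,N,L)\asymp N\big(\log(1/\varepsilon)+\log(2+L/N)\big).$$

(c) In the setting of (b), the number $\varrho:=\sup_n n^{-1}\operatorname{rank}(\mathcal G_{\rm ol}-\mathcal G_*)_n$ lies in $[1,n_y]$. As $\varepsilon\to0$,
$$(\varrho-o(1))\log\tfrac1\varepsilon\le\liminf_{N\to\infty}\frac{B_{\rm app}}N\le\limsup_{N\to\infty}\frac{B_{\rm app}}N\le(n_y+o(1))\log\tfrac1\varepsilon .$$

All upper bounds are achieved by (5) with parameters independent of $N$ and $L$. Those in (a) and (b) remain valid if the actuator bits are counted as well.

By (a), no implementation with a gain below $\gamma_{\rm ol}$ can use words of uniformly bounded length, and the growth achieved by (5) has the smallest possible order. By (c), for a single sensor, (5) also has the optimal leading constant in the rate needed to approximate the nominal response.

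## 5. Numerical example

The figures in this section are proved bounds; no simulation is used. Consider $\dot\xi_p=\hat v+w$ and $y=z=\xi_p$, for which $\gamma_{\rm ol}=\infty$. Take
$$A_c=1-2h,\quad B_c=h,\quad C_c=-1,\quad D_c=0,\quad 0<h\le0.01.$$
The eigenvalues of $\Phi$ are $1-h$ and $0$, so Assumption 1 holds.

Let $\omega_k:=\int_{t_k}^{t_{k+1}}w\,dt$, so that $\|\omega\|\le\sqrt h\|w\|$. Write $e=(e^y,e^v)$ and $f:=e^v+\omega/h$. With $s$ the shift variable and $\lambda:=(s-1)/h$, the sampled states satisfy
$$(\lambda+1)^2\xi_p=(\lambda+2)f-e^y,\qquad(\lambda+1)^2\xi_c=f+\lambda e^y.$$
On $|s|=1$, put $\tau:=(1-h)|\lambda|^2$. Then
$$|\lambda+1|^2=1+\tau,\quad|\lambda+2|^2\le4+\tau,\quad|\lambda+2|^2+|\lambda|^2=4+2\tau,\quad|1-s^{-1}|^2=\frac{h^2\tau}{1-h}.$$
Linear interpolation of samples has norm at most $\sqrt h$ from $\ell_2$ to $\mathcal L_2$. Bounding each transfer matrix by its Frobenius norm gives
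$$\gamma_{er}^2\le\frac{h^2}{1-h}\max_{\tau\ge0}\frac{\tau(6+2\tau)}{(1+\tau)^2}=\frac{9h^2}{4(1-h)},$$
$$\gamma_{wr}^2\le\frac{h}{1-h}\max_{\tau\ge0}\frac{\tau(5+\tau)}{(1+\tau)^2}=\frac{25h}{16(1-h)},\qquad\gamma_{ez}^2\le5h.$$

For $\xi_0=0$, the interpolant of $z^\circ$ has norm at most $2\|w\|$. By Wirtinger's inequality, the remainder has norm at most $(h/\pi)\|w\|$. The static gain is 2, so $2\le\gamma_*\le2+h/\pi$.

Choose $\mu=1-h$ and $\kappa=0.05$. Then $p=6$, $\sigma\gamma_{er}<0.076$ and $\varepsilon_\sigma<0.152$. By Theorem 5, the origin is exponentially stable and the $\mathcal L_2$-gain is below $2.16$.

By Proposition 8, under any bounded disturbance each link has, in the long run, fewer than $20.6$ events and $252$ bits per second. These bounds hold for every $h\le0.01$ s. At $h=1$ ms, each link is silent at more than $97.9\%$ of the samples in the long run.

## 6. Conclusion and future work

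With local thresholds driven by the transmitted integers, ADPETC preserves the exponential stability of a linear time-triggered loop and approaches its $\mathcal L_2$-gain arbitrarily closely. For gains strictly between the nominal and open-loop gains, its bit count has the optimal order in the horizon and the dynamic range. The best constants in Theorem 9(a) are not determined here. Delays and packet losses also remain to be treated, since (5) relies on both ends of a link holding the same threshold.

## Appendix. Proofs

The following counting lemma is used for Theorem 9.

**Lemma 10.** Let $\mathcal K$ be a linear causal operator that is bounded on finite intervals and commutes with the delay by $h$. Let a digital implementation produce a signal $F$ whose restriction to $[0,t_{k+1}]$ is determined by the words sent up to $t_k$. Suppose that
$$\|\mathcal Kw+F\|\le\varepsilon\|w\|+\delta\quad\text{for all }w\in\mathcal L_2.\tag{10}$$
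Suppose also that there are orthonormal families $\phi_1,\dots,\phi_q$ and $\psi_1,\dots,\psi_q$ on $[0,nh]$ with $\mathcal K_n\phi_a=g_a\psi_a$ and $g_a\ge g>\varepsilon$.

For $N\geq n$, let $M$ be the number of word histories over the first $N$ samples generated by $\|w\|\le2^L\delta$, and let $j:=\lfloor N/n\rfloor$. Then
$$\log M\ge jq\log\frac{g}{\varepsilon+2^{-L}}.\tag{11}$$
Moreover, there are $c,L_0>0$, depending only on $n,g,\varepsilon$, such that
$$\log M\ge cN\log(2+L/N)\quad\text{for }L\ge L_0.\tag{12}$$

**Proof of Lemma 10.** Extend $\phi_a$ and $\psi_a$ by zero. For $\theta\in\mathbb R^{jq}$, put
$$w_\theta:=\sum_{l=0}^{j-1}\sum_{a=1}^q\theta_{l,a}\,\phi_a(\cdot-lnh),$$
so that $\|w_\theta\|=|\theta|$. Let $\Pi$ map a signal to its coefficients along the orthonormal functions $\psi_a(\cdot-lnh)$.

By causality and shift invariance, $T:\theta\mapsto\Pi\mathcal Kw_\theta$ is block triangular with diagonal blocks $\operatorname{diag}(g_a)$. Hence $|\det T|\ge g^{jq}$. For $|\theta|\le2^L\delta$, inequality (10) gives
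$$|T\theta+\Pi F|\le(\varepsilon2^L+1)\delta,$$
and $\Pi F$ takes at most $M$ values. So $M$ balls of this radius cover the image under $T$ of the ball of radius $2^L\delta$. Comparing volumes proves (11).

For (12), first apply (10) to $w$ truncated at a sampling time $t$. By causality,
$$\|\mathcal Kw+F\|_{[0,t]}\le\varepsilon\|w\|_{[0,t]}+\delta.\tag{13}$$
Since $g>\varepsilon$, we can fix $\Lambda\ge2$ such that
$$g\Big(1-\frac1\Lambda\Big)>\varepsilon\,\frac{\Lambda+1}{\Lambda-1}+\frac2\Lambda.\tag{14}$$
Let $D:=\lfloor(L-1)/\log\Lambda\rfloor$. To each integer sequence $1\le b_0<\dots<b_{j-1}\le D$, associate
$$w=\delta\sum_{l=0}^{j-1}\Lambda^{b_l}\phi_1(\cdot-lnh).$$
Its norm is at most $2\delta\Lambda^D\le2^L\delta$.

We claim that distinct sequences give distinct histories. Let $b,b'$ first differ at index $l$, with $b'_l>b_l$. Put $A:=\delta\Lambda^{b'_l}$ and $t:=(l+1)nh$. Summing geometric series gives
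$$\|w'\|_{[0,t]}\le\frac{A\Lambda}{\Lambda-1},\qquad\|w\|_{[0,t]}\le\frac{A}{\Lambda-1},$$
and also $\delta\le A/\Lambda$. On $[0,t]$ the two disturbances differ only in the last block, so
$$\|\mathcal K(w'-w)\|_{[0,t]}\ge gA(1-1/\Lambda).$$
If the histories agreed, the two signals $F$ would agree on $[0,t]$. Then (13) and the triangle inequality would contradict (14). This proves the claim.

If $D\ge j$, it follows that $M\ge\binom Dj\ge(D/j)^j$. If $D<j$, the bound $M\ge(D/j)^j$ is trivial. Choose $L_0\ge2+2\log\Lambda$ such that $c_0:=\log\big(g/(\varepsilon+2^{-L_0})\big)>0$. For $L\ge L_0$ we have $D\ge L/(2\log\Lambda)$. Using (11) and $N/(2n)\le j\le N$,
$$\log M\ge\frac N{2n}\max\big\{c_0,\ \log(L/N)-\log(2\log\Lambda)\big\}.$$
The ratio of this maximum to $\log(2+L/N)$ is a positive continuous function of $L/N$, with positive limits at $0$ and $\infty$. This proves (12). ∎

**Proof of Lemma 4.** Omit the index $i$. Since $m_k\eta_k\le|d_k|$, we have $|e_k|=|d_k|-m_k\eta_k$.

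If $|d_k|/\eta_k<2^p$, no digit is discarded and $|e_k|<\eta_k$. Otherwise, let $\ell:=\lfloor\log m_k\rfloor$. Then $m_k$ is the largest multiple of $2^{\ell-p+1}$ not exceeding $|d_k|/\eta_k$, so $|e_k|<2^{\ell-p+1}\eta_k\le\kappa m_k\eta_k$. In both cases,
$$|e_k|\le\bar\eta_k:=(1+\kappa m_k)\eta_k.$$
Since $(1+\kappa)\zeta_k=\bar\eta_k+\kappa|e_k|$, we obtain $|e_k|\le\zeta_k$.

Next, $\eta_{k+1}=\mu\bar\eta_k$ and $|d_{k+1}|\le|e_k|+|r_{k+1}|$. Using $\beta-\mu=\kappa(1-\beta)$,
$$\begin{aligned}(1+\kappa)\zeta_{k+1}&\le\mu\bar\eta_k+\kappa|e_k|+\kappa|r_{k+1}|\\
&=\beta(\bar\eta_k+\kappa|e_k|)-\kappa(1-\beta)(\bar\eta_k-|e_k|)+\kappa|r_{k+1}|\\
&\le\beta(1+\kappa)\zeta_k+\kappa|r_{k+1}|.\end{aligned}$$
As $(1+\kappa)\zeta_0=\eta_0+\kappa|r_0|$, induction gives (6). ∎

**Proof of Theorem 5.** The update at $t_k$ uses only values available before the jump, so solutions exist and are unique for all time. By linearity of (4), the differences $r-r^\circ$ and $z-z^\circ$ are the responses to $e$ with $\xi_0=0$ and $w=0$. The samples $x_k:=\xi(t_k)$ satisfy
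$$x_{k+1}=\Phi x_k+e^{\bar Ah}Ge_k+\omega_k,\qquad|\omega_k|\le C\|w\|_{[t_k,t_{k+1}]}.\tag{15}$$

Let $\nu\le1$ exceed both $\beta$ and the spectral radius of $\Phi$. Define $\|f\|_{\nu,N}^2:=\sum_{k=0}^N\nu^{-2k}|f_k|^2$ and
$$\sigma_\nu:=\frac{\kappa}{(1+\kappa)(1-\beta/\nu)},\qquad\gamma_\nu:=\max_{|s|=\nu}\big|(1-s^{-1})U(sI-\Phi)^{-1}e^{\bar Ah}G\big|.$$
Both are continuous in $\nu$, with $\sigma_1=\sigma$ and $\gamma_1=\gamma_{er}$.

Lemma 4, with the inequalities of Young and Minkowski, gives
$$\|e\|_{\nu,N}\le\|\zeta\|_{\nu,N}\le(1-\beta^2/\nu^2)^{-1/2}|\eta_0|+\sigma_\nu\|r\|_{\nu,N}.$$
Causality and Parseval's identity give $\|r\|_{\nu,N}\le\|r^\circ\|_{\nu,N}+\gamma_\nu\|e\|_{\nu,N}$. All these sums are finite. Therefore, whenever $\sigma_\nu\gamma_\nu<1$,
$$\|e\|_{\nu,N}\le\|\zeta\|_{\nu,N}\le\frac{(1-\beta^2/\nu^2)^{-1/2}|\eta_0|+\sigma_\nu\|r^\circ\|_{\nu,N}}{1-\sigma_\nu\gamma_\nu}.\tag{16}$$

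*Part (i).* Fix $\nu<1$ with $\sigma_\nu\gamma_\nu<1$, and write $\nu=e^{-\rho h}$. Put $W(t):=(\int_0^te^{2\rho s}|w(s)|^2ds)^{1/2}$. Since $\Phi/\nu$ is Schur stable, (15) implies
$$\|x\|_{\nu,N}\le C\big(|\xi_0|+\|e\|_{\nu,N}+W(t_N)\big).\tag{17}$$
With $e=0$, this yields $\|r^\circ\|_{\nu,N}\le C(|\xi_0|+W(t_N))$. Substitute this into (16), and then (16) into (17). Keeping the last term of each sum gives
$$|x_N|+|\zeta_N|\le Ce^{-\rho t_N}\big(|\xi_0|+|\eta_0|+W(t_N)\big).$$
Now $|\eta_N|\le(1+\kappa)|\zeta_N|$ and $|e_N|\le|\zeta_N|$. For $t\in[t_N,t_{N+1}]$, we also have $|\xi(t)|\le C(|x_N|+|e_N|+\|w\|_{[t_N,t]})$. Together these prove (7).

*Part (ii).* Take $\nu=1$ and let $N\to\infty$ in (16). The bounds
$$\|r^\circ\|\le C|\xi_0|+\gamma_{wr}\|w\|,\qquad\|z-z^\circ\|\le\gamma_{ez}\|e\|$$
give (8). Since $\|z^\circ\|\le C|\xi_0|+\gamma_*\|w\|$, the gain is at most $\gamma_*+\varepsilon_\sigma$.

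Conversely, let $\gamma$ be admissible in Definition 2. Take $\xi_0=0$ and fix $\eta_0$. By (8), $\|z^\circ\|\le(\gamma+\varepsilon_\sigma)\|w\|+C|\eta_0|$. Since $z^\circ$ is linear in $w$, scaling $w$ gives $\gamma_*\le\gamma+\varepsilon_\sigma$.

Finally, for fixed $\mu$ and $\nu$, both $\beta$ and $\sigma_\nu$ increase with $\kappa$. All constants above thus remain valid when $\kappa$ is reduced. ∎

**Proof of Corollary 6.** The stated inequality implies $\sigma\gamma_{er}<1$ and $\varepsilon_\sigma<\gamma-\gamma_*$, so Theorem 5 applies.

Now assume the hypotheses of [1, Theorem 7], which include $|\bar D|<\gamma$. By [1, Lemmas 10 and 11], taken there from [2], they provide $\rho_0>0$ and a continuous positive definite $P$ on $[0,h]$ such that $V:=\xi^{\mathrm T}P(t-t_k)\xi$ satisfies
$$\dot V\le-2\rho_0V-\gamma^{-2}|z|^2+|w|^2\tag{18}$$
between samples. They also give $P(0)=F_2+F_1F_3^{-1}F_1^{\mathrm T}$, where $F_3\succ0$ and the matrices $F_1,F_2,F_3$ satisfy the LMI
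$$\begin{bmatrix}\alpha I&F_1&F_2&-\alpha J\\F_1^{\mathrm T}&F_3&0&0\\F_2^{\mathrm T}&0&F_2&0\\-\alpha J^{\mathrm T}&0&0&P(h)+\alpha J^{\mathrm T}J-\alpha'I\end{bmatrix}\succeq0$$
for some $\alpha>0$ and $\alpha'\ge0$.

Evaluating this quadratic form at $(Jx,\,-F_3^{-1}F_1^{\mathrm T}Jx,\,-Jx,\,x)$ gives $J^{\mathrm T}P(0)J\preceq P(h)$. So $V$ does not increase at nominal jumps, and (18) with $w=0$ proves Assumption 1.

Integrating (18) along the nominal loop from $\xi_0=0$ gives $\|z^\circ\|^2+c\|\xi^\circ\|^2\le\gamma^2\|w\|^2$, whence $\gamma_*\le\gamma$. If equality held, there would be unit-norm disturbances along which $\|z^\circ\|\to\gamma$, and hence $\|\xi^\circ\|\to0$. Then (3) would give $\gamma\le|\bar D|$, a contradiction. ∎

**Proof of Proposition 8.** Omit the index $i$. By (7), $\eta_N\le CR$. Taking logarithms in (5) and summing,
$$\sum_{k=0}^{N-1}\log(1+\kappa m_k)=N\log\frac1\mu+\log\frac{\eta_N}{\eta_0}\le H.\tag{19}$$
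Every event contributes at least $\log(1+\kappa)$ to this sum. So the number $N_e$ of events is at most $\bar N$.

At an event, $\log(1/\kappa)\le p-1$ gives $\lfloor\log m_k\rfloor+1\le p+\log(1+\kappa m_k)$. If $N_e\geq1$, then (19) and concavity of the logarithm bound the total length by
$$N_e\big(p+1+2\log(p+H/N_e)\big).$$
The function $x\mapsto x\log(p+H/x)$ is nondecreasing for $p\ge1$. We may therefore replace $N_e$ by $\bar N$, which proves (9). For the same reason, we may replace it by $N$. ∎

**Proof of Theorem 9.** *Upper bounds.* Take $\mu=1/2$ and $\kappa=c_1\varepsilon$, where $c_1>0$ satisfies $4c_1\gamma_{wr}\gamma_{ez}\le1$. For all small $\varepsilon$ we have $\sigma\gamma_{er}\le1/2$, and so $\varepsilon_\sigma\le\varepsilon$.

The constant $C$ in (8) can be taken independent of $\varepsilon$. With $\xi_0=0$ and $\eta_0^i=\delta/(C\sqrt{n_u})$, we obtain $\|z-z^\circ\|\le\varepsilon\|w\|+\delta$.

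For $\|w\|\le2^L\delta$ and $L\geq0$, we have $H\le N+L+O(1)$ and $p=\log(1/\varepsilon)+O(1)$. By (9) with $N$ in place of $\bar N$, each link sends at most
$$N\Big(\log\frac1\varepsilon+2\log\log\frac1\varepsilon+2\log\Big(2+\frac LN\Big)+O(1)\Big)$$
bits. This gives the upper bounds in (b) and (c). For (a), fix a small $\varepsilon\le\gamma-\gamma_*$.

*From histories to bits.* Let an implementation have finite cost $B$, and put $S:=n_yN$. A history is a list of $S$ words of total length at most $B$, so $M\le2^B\binom{B+S}{S}$. Furthermore,
$$\binom{B+S}S=\sum_a\binom Ba\binom Sa\le\sum_a\frac{(BS)^a}{(a!)^2}\le e^{2\sqrt{BS}}.$$
Hence
$$\log M\le B+3\sqrt{n_yNB}.\tag{20}$$
In particular, if $\log M\ge cNX$ with $X\ge1$, then $B\ge\min\{c/2,\ c^2/(36n_y)\}\,NX$. For (a) and (b), it is thus enough to bound $\log M$.

In every digital implementation, linearity of the plant gives $z=\mathcal G_{\rm ol}w+F$, where $F$ is the contribution of $\xi_c,\hat y,\hat v$. This signal is determined by the words as Lemma 10 requires.

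*Lower bound in (a).* Take $\mathcal K=\mathcal G_{\rm ol}$. Since $\gamma<\gamma_{\rm ol}$, there are $n$ and a unit-norm $\phi_1$ on $[0,nh]$ with $g:=\|\mathcal K_n\phi_1\|>\gamma$. Apply (12) with $q=1$, $\psi_1=\mathcal K_n\phi_1/g$ and $\varepsilon=\gamma$.

*Lower bound in (b).* Take $\mathcal K=\mathcal G_{\rm ol}-\mathcal G_*\ne0$, so that $z-z^\circ=\mathcal Kw+F$. Choose $n$ and a unit-norm $\phi_1$ with $g:=\|\mathcal K_n\phi_1\|>0$. Let $\varepsilon_1:=\min\{g/2,\ g^2/4,\ 1/2\}$, and let $c,L_0$ be the constants of (12) for $\varepsilon_1$. Set $\varepsilon_0:=\min\{\varepsilon_1,2^{-L_0}\}$.

For $\varepsilon\le\varepsilon_0$ and $L\ge\log(1/\varepsilon)$, inequality (10) holds with $\varepsilon_1$, and $L\ge L_0$. So (12) holds with a constant independent of $\varepsilon$. In addition, (11) gives
$$\log M\ge\Big\lfloor\frac Nn\Big\rfloor\log\frac g{2\varepsilon}\ge\frac N{4n}\log\frac1\varepsilon.$$
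Averaging these two bounds proves the claim.

*Lower bound in (c).* Keep the same $\mathcal K$. On $[0,nh]$, the signal $\mathcal Kw$ is a linear function of $y^\circ(t_0),\dots,y^\circ(t_{n-1})$. Hence $\operatorname{rank}\mathcal K_n\le nn_y$ and $\varrho\le n_y$.

Since $\mathcal K\neq0$, linearity, causality and shift invariance give a $\phi$ supported in $[0,h]$ with $\mathcal K\phi\ne0$. Let $[t_l,t_{l+1}]$ be the first sampling interval on which $\mathcal K\phi$ is nonzero in $\mathcal L_2$. Its delays by $0,h,\dots,(n-l-1)h$ are linearly independent on $[0,nh]$. Thus $\operatorname{rank}\mathcal K_n\ge n-l$ and $\varrho\ge1$.

Now fix $n$ with $q:=\operatorname{rank}\mathcal K_n\ge1$. A singular value decomposition supplies the families required in Lemma 10, with $g$ the least nonzero singular value. For $\varepsilon<g/2$, (11) and (20) give
$$\frac{B_{\rm app}}N+3\sqrt{\frac{n_yB_{\rm app}}N}\ge\frac qN\Big\lfloor\frac Nn\Big\rfloor\log\frac g{2\varepsilon}.$$
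Letting $N\to\infty$ and then $\varepsilon\to0$ yields $\liminf_N B_{\rm app}/N\ge(q/n-o(1))\log(1/\varepsilon)$. Since $q/n$ can be taken arbitrarily close to $\varrho$, the proof is complete. ∎
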